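# The Information in a Return: A Conservation Law for Intrinsic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be rewarded for the mutual information between its action and a future outcome. When the outcome is the discounted return, the same quantity underlies hindsight credit assignment and return-conditioned policies, yet little is known about its value. We prove a conservation law for it. In the steady state of any MDP with bounded rewards, the action and the environment's response together carry exactly $d\log(1/\gamma)$ nats about the return, where $d\le1$ is the information dimension of the return. Under mixing, $d$ is exponentially close to one in the horizon, and the action's share is asymptotically the variance of the advantage divided by the variance of the temporal-difference error. No density is assumed for the return. We then find the optimal intrinsically motivated policy exactly in two classes of environments, and show that intrinsic policy iteration with the return fails from every initialization on a two-armed bandit. A by-product improves the known bound on the dimension drop of Bernoulli convolutions near parameter one from linear to exponentially small.

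## 1 Introduction

Information-seeking agents add to the task reward a bonus $I(A;\mathcal F\mid S)$, which measures how much an outcome $\mathcal F$ reveals about the action that preceded it. Ma [1] proposed one policy iteration scheme for all such outcomes, naming states, returns and trajectories, and suggested compressing long futures into compact summaries. For the next state, the channel from action to outcome is fixed and dynamic programming applies [2]. A trajectory containing the next state and reward reduces to a fixed channel by the Markov property. The return is different, since its law depends on the policy at all later times and may be a singular measure.

The return also matters outside intrinsic control. The posterior of the action given the return is what hindsight credit assignment [3] and return-conditioned policies [4, 5] learn. The corresponding mutual information has been proposed as a measure of the difficulty of credit assignment [6]. The only general upper bound on it that we know in this literature is the entropy of the policy [7].

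In this paper we compute this quantity and optimize it. Our main result is that, for the return $Z$ of a mixing policy,

$$
I(A;Z\mid S)=(1-\gamma)\,\frac{\mathbb E[\text{advantage}^2]}{\mathbb E[\text{TD error}^2]}+O\big((1-\gamma)^2\big).
$$

A central limit theorem can only give a lower bound, because the fine digits of the return might identify the action. For a fair bandit with rewards $0,1$ and $\gamma=0.99$, every finite truncation of the return does identify it. We obtain the upper bound from an exact conservation law: the action and the environment share a budget of $\log(1/\gamma)$ nats. Their two variational lower bounds already exhaust this budget, so both are tight.

## 2 Preliminaries

### 2.1 Notation

An MDP has standard Borel state and action spaces $\mathcal S,\mathcal A$, a kernel $P(dr,ds'\mid s,a)$ with bounded rewards, an initial law $\rho_0$ and a discount $\gamma\in(0,1)$. It is *finite* if it has finitely many states, actions and reward values. Logarithms are natural, and

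$$\varepsilon=1-\gamma,\qquad L=\log(1/\gamma).$$

A stationary Markov policy $\pi$ generates transitions $X_t=(S_t,A_t,R_t,S_{t+1})$ and has state kernel $P_\pi$. For an outcome $\mathcal F_t=f(X_t,X_{t+1},\dots)$ and a temperature $\eta>0$, the objective of [1] is

$$
J(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big(R_t+\eta\,\mathcal I^\pi(S_t)\big),\qquad \mathcal I^\pi(s)=I(A_0;\mathcal F_0\mid S_0=s). \tag{1}
$$

Except in $J$ and Proposition 3.2, we draw $S_0$ from an invariant law $\mu$ of $P_\pi$. We write

$$
I_{\rm act}=I(A_0;\mathcal F_0\mid S_0),\qquad I_{\rm env}=I(R_0,S_1;\mathcal F_0\mid S_0,A_0).
$$

By the chain rule, their sum is $I(X_0;\mathcal F_0\mid S_0)$.

**Compressed Futures.** A *recurrent summary* takes values in a compact subset of $\mathbb R^m$ and satisfies $\mathcal F_t=\Phi(X_t,\mathcal F_{t+1})$, where $\Phi$ is measurable and

$$
\gamma_-|y-y'|\le|\Phi(x,y)-\Phi(x,y')|\le\gamma_+|y-y'|,\qquad 0<\gamma_-\le\gamma_+<1. \tag{2}
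$$

The main example, with $\gamma_\pm=\gamma$, is the *discounted sum* of a bounded feature $\varphi$,

$$Z_t=\sum_{j\ge0}\gamma^j\varphi(X_{t+j})\in\mathbb R^m .$$

The return is the case $\varphi(X_t)=R_t$. Features of the state give sampled successor features.

For a discounted sum, let $V(s)=\mathbb E[Z_0\mid s]$ and $Q(s,a)=\mathbb E[Z_0\mid s,a]$. These contain no bonus. The advantage, the temporal-difference (TD) error and their covariances are

$$
\alpha=Q-V,\qquad \delta_t=\varphi(X_t)+\gamma V(S_{t+1})-V(S_t),\qquad \Sigma_{\rm act}=\mathbb E[\alpha\alpha^\top],\qquad \Sigma=\mathbb E[\delta_0\delta_0^\top].
$$

Finally, let $[y]_k=\lfloor2^ky\rfloor$ coordinatewise. The lower and upper *information dimensions* $\underline d\le\overline d\le m$ are the lower and upper limits of $H([\mathcal F_0]_k\mid S_0)/(k\log2)$ as $k\to\infty$.

## 3 Mutual Information

### 3.1 The Conservation Law

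**Theorem 3.1.** *For every MDP, policy, invariant law and recurrent summary,*

$$
\overline d\,\log(1/\gamma_+)\le I_{\rm act}+I_{\rm env}\le\underline d\,\log(1/\gamma_-).
$$

*In particular, a discounted sum has an information dimension $d=\underline d=\overline d$, and*

$$
I_{\rm act}+I_{\rm env}=d\,L\le mL. \tag{3}
$$

The bound does not depend on the number of actions, the rewards or the mixing time. At $\gamma=0.99$, the exact return reveals on average at most $0.0101$ nats about the action. For independent, identically distributed rewards with finitely many values, (3) is a form of the projection entropy formula of Feng and Hu [8].

Transient states, as in an episodic task, are invisible to an invariant law. A related bound covers them if the return is observed with finite precision.

**Proposition 3.2.** *Take any initial law and any history-dependent policy. Let $Z_t$ be the return, $\mathcal H_t=(S_0,X_0,\dots,X_{t-1})$, and $N$ an independent standard Gaussian. For every $\sigma>0$,*

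$$
\sum_{t\ge0}\gamma^t\,I(A_t;Z_t+\sigma N\mid\mathcal H_t)\le1+\tfrac12\log\big(1+\operatorname{Var}(Z_0)/\sigma^2\big).
$$

In a finite MDP the dimension can usually be evaluated. Call the MDP *separated* if there is $c>0$ such that, for infinitely many $n$, any two distinct words of $n$ reward values satisfy $|\sum_{t<n}\gamma^t(r_t-r'_t)|\ge c^n$. For a fixed reward set, this holds for all $\gamma$ outside a set of Hausdorff dimension zero [9, Theorem 1.8]. It also holds if $\gamma=p/q$ in lowest terms and the rewards are integers differing by less than $q$ (Appendix C). This covers $\gamma=0.99$ with rewards in $\{-1,0,1\}$.

**Corollary 3.3.** *In a separated finite MDP, let $\mu$ be ergodic and let $h$ be the entropy rate of the reward sequence. For the return,*

$$I_{\rm act}+I_{\rm env}=\min\{h,L\}.$$

Thus the fair bandit with rewards $0,1$ attains $I_{\rm act}=L$ for every rational $\gamma\ge1/2$.

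### 3.2 Dividing the Budget

We now determine how much of the budget belongs to the action. No arithmetic condition on $\gamma$ is needed, and states and actions may be continuous.

**Assumption 3.4.** The chain mixes: $\sum_{t\ge0}\sup_{s,s'}\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_{\rm TV}\le\tau<\infty$.

**Assumption 3.5.** The feature is bounded and nondegenerate: $|\varphi|\le1$, and every eigenvalue of $\Sigma$ is at least $\lambda>0$.

**Theorem 3.6.** *Under Assumptions 3.4 and 3.5, there are $C,c>0$ depending only on $m,\tau,\lambda$ such that the following hold for $\mathcal F=Z$ and $\gamma\in[1/2,1)$.*

*(i) The action's share is its share of the variance:*

$$
\mathbb E\,\Big|\,\mathcal I^\pi(S_0)-\varepsilon\,\mathbb E\big[\alpha^\top\Sigma^{-1}\alpha\mid S_0\big]\Big|\le C\varepsilon^2 .
$$

*In particular, $|I_{\rm act}-\varepsilon\operatorname{tr}(\Sigma^{-1}\Sigma_{\rm act})|\le C\varepsilon^2$.*

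*(ii) The budget is spent up to an exponentially small remainder:*

$$
mL-Ce^{-c/\varepsilon}\le I_{\rm act}+I_{\rm env}\le mL .
$$

For the return, we call $\kappa(\pi)=\mathbb E[\alpha^2]/\mathbb E[\delta_0^2]\in[0,1]$ the *controlled fraction*. To leading order, the information sparsity measure of [6], evaluated in the steady state, is $(1-\gamma)\kappa(\pi)$. It can be computed from the value functions and one-step transitions.

Part (ii) has a consequence already for a single state.

**Corollary 3.7.** *There are absolute constants $C,c>0$ such that, for every $\gamma\in[1/2,1)$, the law of $\sum_t\pm\gamma^t$ with independent fair signs has Hausdorff dimension at least $1-Ce^{-c/(1-\gamma)}$.*

The best earlier bound that we know to hold for all $\gamma$ near one is $1-C(1-\gamma)$ [11, Theorem 1.8].

## 4 Intrinsic Policy Optimization

Throughout this section the outcome is the return and the MDP is finite.

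### 4.1 Deterministic Environments

Suppose that the next state $T(s,a)$ and the reward $r(s,a)$ are deterministic, that every state is reachable from every other, and that different actions at the same state have different rewards. We maximize the steady-state form of (1),

$$\Psi(\pi,\mu)=\mathbb E[R_0]+\eta I_{\rm act},$$

over policies and their ergodic invariant laws. It equals $(1-\gamma)J(\pi)$ when $\rho_0=\mu$.

For $\nu>0$, let $\Lambda_\nu$ and $u_\nu$ be the Perron eigenvalue and right eigenvector of the matrix with entries $\sum_{a:\,T(s,a)=s'}e^{r(s,a)/\nu}$. The maximum-entropy policy at temperature $\nu$ is (compare [13])

$$
\pi_\nu(a\mid s)=\frac{e^{r(s,a)/\nu}\,u_\nu(T(s,a))}{\Lambda_\nu\,u_\nu(s)} .
$$

Let $H_\nu=H(A_0\mid S_0)$ under this policy, and define the critical temperature

$$\eta_c=\sup\big(\{\nu>0:H_\nu\le L\}\cup\{0\}\big).$$

**Theorem 4.1.** *If such an MDP is separated, every policy and ergodic invariant law satisfy*

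$$
\Psi=\mathbb E[R_0]+\eta\min\{H(A_0\mid S_0),\,L\}. \tag{4}
$$

*If $\eta_c>0$, the unique optimal policy is $\pi_\nu$ with $\nu=\min\{\eta,\eta_c\}$, and the optimal value is $\nu\log\Lambda_\nu+(\eta-\nu)L$. If $\eta_c=0$, then $\pi_\nu$ is within $\nu\log|\mathcal A|$ of optimal for every $\nu>0$.*

Below $\eta_c$, the optimum is that of maximum-entropy reinforcement learning. Above $\eta_c$, raising the temperature has no effect. The optimum is then the solution of the entropy-constrained problem used in soft actor-critic [12], with target entropy $\log(1/\gamma)$.

The iteration of [1] does not detect this saturation. With $Q^\pi_\eta$ the action value including the bonus, and $p^\pi$ the exact posterior, its update is

$$
\pi_{k+1}(a\mid s)\propto\exp\Big(Q^{\pi_k}_\eta(s,a)/\eta+\mathbb E\big[\log p^{\pi_k}(a\mid s,Z_0)\,\big|\,s,a\big]\Big). \tag{5}
$$

**Corollary 4.2.** *Take one state, two actions with rewards $0$ and $1$, and a rational $\gamma\in(1/2,1)$. Then $0<\eta_c<\infty$. For every $\eta>\eta_c$ and every initial policy with full support, the action values produced by (5) fail to converge to the optimal ones. One update from the optimal policy strictly decreases both action values.*

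For $\gamma=0.99$, we have $\eta_c\approx0.15$, and above this temperature the optimal policy plays the worse arm with probability about $0.0013$. At $\eta=1$, one update raises this probability to about $0.27$. The convergence and monotonic improvement conclusions of [1] therefore do not hold for the return. The former is stated there under a summability assumption on the iterates.

### 4.2 Noisy Environments

In a noisy environment, the action competes with the noise for the same budget.

**Theorem 4.3.** *Let $\gamma\ge1/2$. Suppose every policy satisfies Assumptions 3.4 and 3.5 with the same $\tau,\lambda$, and its invariant law gives each state mass at least $\mu_0>0$.*

*(i) For every policy and initial law, with $C$ depending only on $\tau,\lambda,\mu_0$,*

$$
\big|J(\pi)-\mathbb E_{\rho_0}V^\pi-\eta\,\kappa(\pi)\big|\le C\eta\varepsilon .
$$

*(ii) Suppose also that $P(r,s'\mid s,a)\le K\,P(r,s'\mid s,a')$ for all arguments. Suppose each state has a unique reward-optimal action, whose optimal action value exceeds the others by at least $\Delta$. If*

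$$\eta\log(1/\gamma)<\mu_0\Delta/K^2,$$

*then the deterministic reward-optimal policy is the unique maximizer of $J$.*

The standing hypotheses hold, for example, if $|R_t|\le1$, all state transition probabilities are at least $\mu_0$, and $\operatorname{Var}(R_0\mid s,a,s')\ge\lambda$.

By (i), the bonus accumulated over the whole infinite horizon is essentially $\eta$ times the controlled fraction. By (ii), as long as the action gap stays bounded below, the bonus produces no exploration until $\eta$ is of order $1/(1-\gamma)$. This order is correct. If some policy has $\kappa(\pi)\ge\kappa_0>0$ and $C\varepsilon\le\kappa_0/2$, then by (i) it beats every deterministic policy once $\eta\varepsilon>4/\kappa_0$.

## 5 Inference from the Return

In [1], the posterior is fitted jointly with a generative model of the outcome. For discounted sums, the proof of Theorem 3.6 identifies a nearly exact inference model that uses only the critic:

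$$
q(da\mid s,z)\propto\pi(da\mid s)\exp\Big((1-\gamma^2)\,\alpha(s,a)^\top\Sigma^{-1}\big(z-V(s)\big)\Big). \tag{6}
$$

**Theorem 5.1.** *Under the hypotheses of Theorem 3.6,*

$$
\mathbb E\,D_{\rm KL}\big(p^\pi(\cdot\mid S_0,Z_0)\,\big\|\,q(\cdot\mid S_0,Z_0)\big)\le C\varepsilon^2 .
$$

Replacing $q$ by $\pi$ gives $I_{\rm act}$, which is of order $\varepsilon$ when $\Sigma_{\rm act}$ is bounded away from zero. In that case (6) captures all but an $O(\varepsilon)$ fraction of the information. The expectation is over on-policy returns, so the theorem makes no claim about target returns far in the tail.

## 6 Related Work

**Intrinsic Motivation.** The objective (1) with a general outcome and the update (5) are due to Ma [1]. Leibfried et al. [2] solve the next-state case by value iteration with Blahut–Arimoto steps. Their argument uses a channel that does not depend on the policy.

**Incorporating the Future.** Arumugam et al. [6] relate $I(A;Z\mid S)$ to the hindsight distribution of [3] and give chain-rule decompositions for finite horizons and quantized returns. Our proofs of Theorem 3.1 and Proposition 3.2 also begin with the chain rule. He et al. [7] use the entropy bound to allocate credit, and Zhou et al. [14] show that the information in a future state is nonincreasing in its delay.

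The variance recursion for returns is due to Sobel [15], and the decomposition of a return into action and environment terms appears in [16]. Our lower bounds use the variational inequality of Barber and Agakov [17]. Exponential tilts are classical for independent variables conditioned on their sum [18], under density or lattice hypotheses that discounted returns need not satisfy.

**Dimension Theory.** Relations among entropy, contraction and dimension have a long history; see Ledrappier [19] and Feng and Hu [8]. Theorem 3.1 is a version for Markov-driven summaries on general spaces, with a direct proof. Corollary 3.3 combines it with a theorem of Jordan and Rapaport [10], which extends work of Hochman [9]. For independent rewards, a recent preprint [23] gives a dimension formula without separation; we do not use it.

Feng and Feng [20] bound dimensions from below through coarsened observations, which is also the first step of Appendix E. The bounds near parameter one in [11, 21] apply to stronger notions of dimension, and Corollary 3.7 improves them only for Hausdorff dimension. Lehmer's conjecture implies full dimension for Bernoulli convolutions near one [22].

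## 7 Conclusion

In the steady state, a discounted return carries at most $\log(1/\gamma)$ nats per step. Under mixing, this budget is almost fully spent, and the agent and the environment divide it in proportion to the variance they contribute. Used as an intrinsic reward, it is a capped entropy bonus in the deterministic setting of Theorem 4.1, and it is inert up to temperatures of order $1/(1-\gamma)$ in the noisy setting of Theorem 4.3. At higher temperatures in noisy environments, we have identified the objective to leading order but have not given an algorithm that maximizes it.

## A Proof of Theorem 3.1

Write $I_{\rm tot}=I(X_0;\mathcal F_0\mid S_0)\in[0,\infty]$ and $\mathcal H_n=(S_0,X_0,\dots,X_{n-1})$. By (2), the variables $\mathcal F_0$ and $\mathcal F_t$ determine each other given $\mathcal H_t$. The conditional law of $(X_t,\mathcal F_t)$ given $\mathcal H_t$ depends only on $S_t$. The chain rule and stationarity therefore give

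$$
I(\mathcal H_n;\mathcal F_0\mid S_0)=\sum_{t<n}I(X_t;\mathcal F_0\mid\mathcal H_t)=\sum_{t<n}I(X_t;\mathcal F_t\mid S_t)=nI_{\rm tot}.
$$

For $k\in\mathbb Z$, let $g(k)=H([\mathcal F_0]_k\mid S_0)$. This is finite, nonnegative and nondecreasing, and it also equals $H([\mathcal F_n]_k\mid\mathcal H_n)$. Fix $n$. The dyadic partitions are nested and generate the Borel sets, so

$$
G(k):=I(\mathcal H_n;[\mathcal F_0]_k\mid S_0)=g(k)-H([\mathcal F_0]_k\mid\mathcal H_n)\ \uparrow\ nI_{\rm tot}.
$$

Put $u=\lceil n\log_2(1/\gamma_-)\rceil$ and $w=\lfloor n\log_2(1/\gamma_+)\rfloor$. A set of diameter at most $\sqrt m\,2^{-j}$ meets at most $e^b$ cells of level $j$, where $b=m\log(\lceil\sqrt m\rceil+1)$.

Condition on $\mathcal H_n$. By (2), knowing $[\mathcal F_0]_k$ confines $\mathcal F_n$ to a set of diameter at most $\sqrt m\,2^{-(k-u)}$. Likewise, knowing $[\mathcal F_n]_{k-w}$ confines $\mathcal F_0$ to a set of diameter at most $\sqrt m\,2^{-k}$. Hence

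$$
g(k-u)-b\le H([\mathcal F_0]_k\mid\mathcal H_n)\le g(k-w)+b .
$$

Substitute this into $G(k)$ and average over $1\le k\le M$. The sums telescope, giving

$$
\frac{w\,(g(M-w)-g(0))}{M}-b\le\frac1M\sum_{k=1}^MG(k)\le\frac{u\,g(M)}M+b .
$$

The middle term tends to $nI_{\rm tot}$. Taking the upper limit on the left and the lower limit on the right yields

$$w\,\overline d\log2-b\le nI_{\rm tot}\le u\,\underline d\log2+b.$$

Divide by $n$ and let $n\to\infty$. ∎

## B Proof of Proposition 3.2

Let $b_t=I(A_t;Z_t+\sigma N\mid\mathcal H_t)$ and $v=\operatorname{Var}(Z_0)$. Fix $n$ and put $Y=Z_0+\sigma\gamma^nN$. For $t\le n$, observing $Y$ given $\mathcal H_t$ is equivalent to observing $Z_t+\sigma\gamma^{n-t}N$, whose noise level is at most $\sigma$. Data processing gives $b_t\le I(X_t;Y\mid\mathcal H_t)$. By the chain rule and the Gaussian channel bound,

$$
\sum_{t\le n}b_t\le I(Z_0;Y)\le\tfrac12\log\Big(1+\frac v{\sigma^2\gamma^{2n}}\Big)\le nL+\tfrac12\log\Big(1+\frac v{\sigma^2}\Big).
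$$

Multiply by $(1-\gamma)\gamma^n$, sum over $n\ge0$, and use $\gamma L\le1-\gamma$. ∎

## C Proof of Corollary 3.3

We use [10, Theorem 1.1] for the maps $x\mapsto r+\gamma x$. It states that, under separation, if $(R_t)$ is stationary and ergodic with entropy rate $h$, then the law of $\sum_t\gamma^tR_t$ is exact dimensional with dimension $\min\{1,h/L\}$.

The reward sequence is a factor of an ergodic chain, so the theorem applies. For a compactly supported exact dimensional measure, the information dimension equals the exact dimension [24]. Conditioning on $S_0$ changes $H([Z_0]_k)$ by at most $\log|\mathcal S|$. Hence $d=\min\{1,h/L\}$, and (3) gives the claim. ∎

To verify the rational example, consider a nonzero integer polynomial of degree less than $n$ whose coefficients have absolute value less than $q$. It does not vanish at $p/q$, because $q$ does not divide its leading coefficient. Its value there is an integer multiple of $q^{-n}$, so separation holds with $c=1/q$.

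## D Proof of Theorems 3.6(i) and 5.1

In Appendices D and E, all constants depend only on $m,\tau,\lambda$. We write $\mathbb E_s$ for expectation given $S_0=s$, and $\operatorname{osc}f=\sup f-\inf f$. For bounded real $f$, Assumption 3.4 gives

$$
\sum_{t\ge0}\|P_\pi^tf-\mu(f)\|_\infty\le\sum_{t\ge0}\operatorname{osc}(P_\pi^tf)\le\tau\operatorname{osc}f. \tag{7}
$$

In particular, $\operatorname{osc}\langle u,V\rangle\le2\tau$ for each unit vector $u$.

Let $\beta=\delta_0-\alpha(S_0,A_0)$. Each of $\delta_0,\alpha,\beta$ is a difference of two conditional expectations of $\varphi(X_0)+\gamma V(S_1)$. Each therefore has norm at most $B=2+2\tau$. Since $\mathbb E[\beta\mid S_0,A_0]=0$,

$$\Sigma=\Sigma_{\rm act}+\mathbb E[\beta\beta^\top]. \tag{8}$$

Put $W_t=Z_t-V(S_t)=\sum_{j\ge0}\gamma^j\delta_{t+j}$, a sum of martingale differences. Put $\Theta=(1-\gamma^2)\Sigma^{-1}$, so that $\|\Theta\|\le2\varepsilon/\lambda$.

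**Lemma D.1.** *Let $W$ be either $Z_0-V(s)$ given $S_0=s$, or $Z_0-Q(s,a)$ given $(S_0,A_0)=(s,a)$. Uniformly in $s$, $a$ and unit vectors $u$,*

$$
\mathbb E[WW^\top]=\Theta^{-1}+O(1),\qquad \mathbb E\langle u,W\rangle^3=O(\varepsilon^{-1}),\qquad \mathbb E|W|^4=O(\varepsilon^{-2}). \tag{9}
$$

*Proof.* It suffices to treat each direction $u$, so project all vectors onto $u$. Let $e(s)=\mathbb E_s\delta_0^2\in[0,B^2]$. Orthogonality of martingale differences gives

$$v(s):=\mathbb E_sW_0^2=\sum_t\gamma^{2t}P_\pi^te(s).$$

By (7), $v$ is within $\tau B^2$ of $u^\top\Theta^{-1}u$, and $\operatorname{osc}v\le\tau B^2$.

Let $k(s)=\mathbb E_sW_0^3$. From $W_0=\delta_0+\gamma W_1$ and $\mathbb E[W_1\mid X_0]=0$,

$$
k(s)=\mathbb E_s\delta_0^3+3\gamma^2\,\mathbb E_s[\delta_0\,v(S_1)]+\gamma^3P_\pi k(s).
$$

Since $\mathbb E_s\delta_0=0$, the middle expectation has absolute value at most $B\operatorname{osc}v$. Thus $\|k\|_\infty\le(1+3\tau)B^3/\varepsilon$. Azuma's inequality, with $\sum_t\gamma^{2t}B^2\le B^2/\varepsilon$, gives $\mathbb E_sW_0^4\le16B^4/\varepsilon^2$.

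In the second case $W=\beta+\gamma W_1$. Given $(s,a)$, its second and third moments are

$$
\mathbb E\beta^2+\gamma^2\mathbb E\,v(S_1)\qquad\text{and}\qquad\mathbb E\beta^3+3\gamma^2\mathbb E[\beta\,v(S_1)]+\gamma^3\mathbb E\,k(S_1).
$$

The same estimates apply, because $\beta$ is centered and $(1-\gamma^2)\Theta^{-1}=\Sigma=O(1)$. The fourth moment follows from Minkowski's inequality. ∎

**Lemma D.2.** *Let $(U,W)$ be a random pair with $W$ bounded, centered and satisfying (9). Suppose $\zeta(U)=\mathbb E[W\mid U]$ has norm at most $B$. Put $\Gamma=\mathbb E[\zeta\zeta^\top]$, and let $q_w$ be the law of $U$ reweighted in proportion to $e^{\langle\Theta w,\zeta(U)\rangle}$. Then*

$$
I(U;W)=\mathbb E\,D_{\rm KL}(P_{U\mid W}\|q_W)+\tfrac12\operatorname{tr}(\Theta\Gamma)+O(\varepsilon^2).
$$

*Proof.* Let $\psi(\theta)=\log\mathbb E\,e^{\langle\theta,\zeta\rangle}$. The log-density of $q_W$ with respect to $P_U$ is bounded, so

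$$
I(U;W)=\mathbb E\,D_{\rm KL}(P_{U\mid W}\|q_W)+\mathbb E\langle\Theta W,\zeta\rangle-\mathbb E\,\psi(\Theta W).
$$

Conditioning on $U$ shows that $\mathbb E\langle\Theta W,\zeta\rangle=\operatorname{tr}(\Theta\Gamma)$.

The fourth derivative of $t\mapsto\psi(t\theta)$ is the fourth cumulant, under a tilted law, of a variable bounded by $B|\theta|$. Hence, for every $\theta\in\mathbb R^m$,

$$
\psi(\theta)=\tfrac12\theta^\top\Gamma\theta+\tfrac16\mathbb E\langle\theta,\zeta'\rangle^3+O(|\theta|^4),
$$

where $\zeta'$ is an independent copy of $\zeta$. Substitute $\theta=\Theta W$, take expectations and apply (9). The quadratic term gives $\frac12\operatorname{tr}(\Theta\Gamma)+O(\varepsilon^2)$. For fixed $\zeta'$, the cubic term gives $\frac16\mathbb E\langle\Theta\zeta',W\rangle^3=O(\varepsilon^3\varepsilon^{-1})$. The remainder gives $O(\varepsilon^4\varepsilon^{-2})$. ∎

We now prove the theorems. Apply Lemma D.2 given $S_0=s$, with $U=A_0$ and $\zeta=\alpha(s,A_0)$. The tilted law is (6). If $D(s)\ge0$ denotes the expected divergence, then

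$$
\mathcal I^\pi(s)=D(s)+\tfrac12\mathbb E_s[\alpha^\top\Theta\alpha]+O(\varepsilon^2). \tag{10}
$$

Apply the lemma again given $(S_0,A_0)$, with $U=(R_0,S_1)$ and $\zeta=\beta$. Dropping the divergence and averaging,

$$
I_{\rm env}\ge\tfrac12\mathbb E[\beta^\top\Theta\beta]-O(\varepsilon^2).
$$

Add this to the average of (10). By (8) and the conservation law (3),

$$
mL\ge I_{\rm act}+I_{\rm env}\ge\mathbb E\,D(S_0)+\tfrac m2(1-\gamma^2)-O(\varepsilon^2).
$$

Both $L$ and $(1-\gamma^2)/2$ equal $\varepsilon+O(\varepsilon^2)$. Therefore $\mathbb E\,D(S_0)=O(\varepsilon^2)$, which is Theorem 5.1. Since $D\ge0$, equation (10) now gives Theorem 3.6(i). ∎

## E Proof of Theorem 3.6(ii) and Corollary 3.7

The upper bound is (3). For the lower bound, we may assume that $\varepsilon$ is below any fixed constant, by enlarging $C$. Let

$$M(\xi)=\sup_s\big|\mathbb E_se^{i\langle\xi,W_0\rangle}\big|.$$

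**Lemma E.1.** *There are constants $\xi_0,c_0>0$ such that, for small $\varepsilon$, we have $M(\xi)\le e^{-c_0/\varepsilon}$ whenever $|\xi|\ge\xi_0$.*

*Proof.* Fix $s$ and put $u=\xi/|\xi|$. For a block length $n$ to be chosen, let $Y=\sum_{t<n}\gamma^t\langle u,\delta_t\rangle$. By the Markov property,

$$
\big|\mathbb E_se^{i\langle\xi,W_0\rangle}\big|\le M(\gamma^n\xi)\;\mathbb E_s\Big|\mathbb E_s\big[e^{i|\xi|Y}\mid S_n\big]\Big|. \tag{11}
$$

The case $n=1$ gives $M(\xi)\le M(\gamma\xi)$ for all $\xi$.

We next show that a long block remains random given its endpoint. Suppose $\gamma^{2n}\ge1/2$ and $n\ge2\tau B^2/\lambda$. By (7),

$$\mathbb E_sY^2\ge(n\lambda-\tau B^2)/2\ge n\lambda/4.$$

Azuma's inequality gives $\mathbb E_sY^4\le16n^2B^4$. Hölder's inequality then gives

$$\mathbb E_s|Y|\ge(\mathbb E_sY^2)^{3/2}(\mathbb E_sY^4)^{-1/2}\ge c_1\sqrt n .$$

Let $\bar Y=\mathbb E_s[Y\mid S_n]$ and $f(S_n)=\operatorname{sign}\bar Y$. Each $\delta_t$ is centered, so (7) gives

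$$
\mathbb E_s|\bar Y|=\mathbb E_s[Yf(S_n)]=\sum_{t<n}\gamma^t\,\mathbb E_s\big[\langle u,\delta_t\rangle\,(P_\pi^{n-1-t}f)(S_{t+1})\big]\le2B\tau .
$$

Fix a constant $n\ge2\tau B^2/\lambda$ with $c_1\sqrt n\ge2B\tau+1$, and take $\varepsilon$ small enough that $\gamma^{2n}\ge1/2$. Then

$$\mathbb E_s\operatorname{Var}(Y\mid S_n)\ge(\mathbb E_s|Y-\bar Y|)^2\ge1.$$

Put $\xi_0=1/(nB)$, and let $Y'$ be a conditionally independent copy of $Y$ given $S_n$. We have $\cos x\le1-x^2/3$ for $|x|\le2$. So for $|\xi|\le\xi_0$,

$$
\big|\mathbb E_s[e^{i|\xi|Y}\mid S_n]\big|^2=\mathbb E_s\big[\cos(|\xi|(Y-Y'))\mid S_n\big]\le1-\tfrac23|\xi|^2\operatorname{Var}(Y\mid S_n).
$$

Taking square roots and using (11),

$$
M(\xi)\le(1-|\xi|^2/3)\,M(\gamma^n\xi)\qquad\text{for }|\xi|\le\xi_0. \tag{12}
$$

Given $|\xi|\ge\xi_0$, apply $M(\xi)\le M(\gamma\xi)$ until the frequency has norm in $(\xi_0/2,\xi_0]$. Then (12) can be applied at least $(\log2)/(nL)$ times at frequencies of norm at least $\xi_0/4$. Each application contributes a factor at most $1-\xi_0^2/48$. Since $L\le2\varepsilon$, the lemma follows. ∎

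Let $N$ be an independent standard Gaussian vector, and let $h(\sigma)$ be the differential entropy of $Z_0+\sigma N$ given $S_0$. Given $X_0$, this variable is a translate of $\gamma(Z_1+\sigma N/\gamma)$. Data processing and stationarity give

$$
I_{\rm act}+I_{\rm env}\ge I(X_0;Z_0+\sigma N\mid S_0)=mL+h(\sigma)-h(\sigma/\gamma). \tag{13}
$$

Put $\omega=e^{-c_0/\varepsilon}$ and $\sigma=\omega^{1/(m+2)}$. Fix $s$, and let $p$ and $\tilde p$ be the densities of $W_0+\sigma N$ and $W_0+\sigma N/\gamma$. Apply Fourier inversion, split the integral at $|\xi|=\xi_0$, and use Lemma E.1. This gives

$$
\|p-\tilde p\|_\infty\le C(\sigma^2+\omega\sigma^{-m})\le C\sigma^2,\qquad \|p\|_\infty,\ \|\tilde p\|_\infty\le C(1+\omega\sigma^{-m})\le C .
$$

The function $x\log x$ is Hölder continuous with exponent $1/2$ on bounded intervals. Hence $|p\log p-\tilde p\log\tilde p|\le C\sigma$ everywhere. The ball $|w|\le2B/\varepsilon$ therefore contributes at most $C\sigma\varepsilon^{-m}$ to the difference of entropies.

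Since $|W_0|\le B/\varepsilon$, both densities are at most $C\sigma^{-m}e^{-|w|^2/(32\sigma^2)}$ outside that ball. Using $|x\log x|\le C\sqrt x$ on bounded intervals, the exterior contributes at most $C\sigma$. Averaging over $s$,

$$|h(\sigma)-h(\sigma/\gamma)|\le C\sigma\varepsilon^{-m}\le Ce^{-c/\varepsilon}.$$

Together with (13), this proves Theorem 3.6(ii). ∎

For Corollary 3.7, take one state and the uniform policy on two actions with rewards $\pm1$. Then $\tau=0$ and $\Sigma=1$. By (3) and Theorem 3.6(ii), $d\ge1-Ce^{-c/\varepsilon}/L$. The factor $1/L\le1/\varepsilon$ is absorbed by changing the constants. The measure is exact dimensional [8], so its Hausdorff dimension equals $d$ [24]. ∎

## F Proof of Theorem 4.1 and Corollary 4.2

Write $\bar r=\mathbb E[R_0]$ and $H=H(A_0\mid S_0)$. Deterministic transitions and rewards give $I_{\rm env}=0$. Given $S_0$, the first $n$ rewards and the first $n$ actions determine each other, so the reward entropy rate is $H$. Corollary 3.3 gives (4).

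Expand the divergence from $\pi_\nu$. The terms containing $\log u_\nu$ cancel by stationarity, which leaves

$$
\bar r+\nu H=\nu\log\Lambda_\nu-\nu\,\mathbb E_\mu D_{\rm KL}\big(\pi(\cdot\mid S_0)\,\|\,\pi_\nu(\cdot\mid S_0)\big). \tag{14}
$$

Thus $\pi_\nu$ maximizes $\bar r+\nu H$. Any maximizer agrees with $\pi_\nu$ on the support of its invariant law. That support is then closed under all actions, so it is all of $\mathcal S$, and the maximizer is unique.

Adding the optimality inequalities at two temperatures shows that $H_\nu$ is nondecreasing. It is continuous, because the normalized Perron vector and the invariant law of an irreducible chain depend continuously on the matrix.

For $0<\nu\le\eta$, we have $\eta\min\{H,L\}\le\nu H+(\eta-\nu)L$. By (4) and (14),

$$\Psi\le\nu\log\Lambda_\nu+(\eta-\nu)L,$$

and equality requires $\pi=\pi_\nu$. Suppose $\eta_c>0$ and take $\nu=\min\{\eta,\eta_c\}$. Either $\nu=\eta$ and $H_\nu\le L$, or $\nu<\eta$ and $H_\nu=L$. In both cases $\pi_\nu$ attains equality.

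If $\eta_c=0$, every $\pi_\nu$ earns the maximal bonus $\eta L$. By (14), its mean reward is within $\nu\log|\mathcal A|$ of the maximum. This proves Theorem 4.1. ∎

For Corollary 4.2, the bandit is separated because $\gamma$ is rational. Let $x$ be the probability of the action with reward $0$, and let $H(x)$ be the binary entropy. By (4),

$$
(1-\gamma)J(x)=1-x+\eta\min\{H(x),L\},\qquad Q_\eta(a)=r(a)+\gamma J(x).
$$

Since $0<L<\log2$, there is a unique $x^\star\in(0,1/2)$ with $H(x^\star)=L$. The critical temperature is determined by $x^\star=1/(1+e^{1/\eta_c})$. For $\eta>\eta_c$, Theorem 4.1 shows that $x^\star$ is the unique maximizer of the continuous function $J$ on $[0,1]$. The action values therefore converge to the optimal ones only if $x_k\to x^\star$.

Put $e_a(x)=-\mathbb E[\log p^\pi(a\mid Z_0)\mid A_0=a]\ge0$. Then

$$
x\,e_0(x)+(1-x)\,e_1(x)=H(A_0\mid Z_0)=\max\{H(x)-L,0\}.
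$$

Both $e_a$ vanish at $x^\star$ and tend to zero as $x\to x^\star$. The update (5) is proportional to $\exp(r(a)/\eta-e_a(x))$. Hence $x_k\to x^\star$ would force

$$x_{k+1}\to\frac1{1+e^{1/\eta}}>x^\star,$$

a contradiction. Starting at $x^\star$, one update reaches exactly $1/(1+e^{1/\eta})$, where $J$ is strictly smaller. ∎

## G Proof of Theorem 4.3

(i) By (3), $0\le\mathcal I^\pi(s)\le L/\mu_0$ for every $s$. Hence (7) gives

$$
\Big|\,\mathbb E_{\rho_0}\sum_t\gamma^t\mathcal I^\pi(S_t)-I_{\rm act}/\varepsilon\Big|\le\tau L/\mu_0 .
$$

Theorem 3.6(i) gives $I_{\rm act}/\varepsilon=\kappa(\pi)+O(\varepsilon)$, which proves the claim.

(ii) Fix a policy and condition on $S_0=s$. Let $a^\circ$ be the reward-optimal action, and put $x(s)=1-\pi(a^\circ\mid s)$ and $Y=(R_0,S_1)$. On the support of $Y$, define

$$
w_a(y)=\frac{P(y\mid s,a)}{\sum_b\pi(b\mid s)P(y\mid s,b)}\in[0,K].
$$

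The return depends on $A_0$ only through $Y$. So the law of $Z_0$ given $A_0=a$ has density $\mathbb E[w_a(Y)\mid Z_0]$ with respect to the law of $Z_0$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and then apply Pinsker's inequality to the conditional law of $Y$ given $Z_0$:

$$
\mathcal I^\pi(s)\le\sum_a\pi(a\mid s)\,\mathbb E\big(\mathbb E[w_a(Y)\mid Z_0]-1\big)^2\le\tfrac12\,I(Y;Z_0\mid S_0=s)\sum_a\pi(a\mid s)(\operatorname{osc}w_a)^2 .
$$

Every $w_a$ has oscillation at most $K$. The identity $w_{a^\circ}-1=\sum_{a\ne a^\circ}\pi(a\mid s)(w_{a^\circ}-w_a)$ gives $\operatorname{osc}w_{a^\circ}\le2xK$, where $x=x(s)$. The last sum is therefore at most $xK^2+4(1-x)x^2K^2\le2xK^2$. By (3), $I(Y;Z_0\mid S_0=s)\le L/\mu_0$. Thus

$$\mathcal I^\pi(s)\le x(s)\,K^2L/\mu_0 .$$

The deterministic reward-optimal policy $\pi^\circ$ earns no bonus. Telescoping its value function $V^\star$ along a trajectory of $\pi$ shows that the reward lost by $\pi$ is $\mathbb E\sum_t\gamma^t(V^\star(S_t)-Q^\star(S_t,A_t))$. Consequently,

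$$
J(\pi^\circ)-J(\pi)\ge\Big(\Delta-\frac{\eta K^2L}{\mu_0}\Big)\,\mathbb E_{\rho_0}\sum_t\gamma^tx(S_t).
$$

The chain of $\pi$ is irreducible, since its invariant law is unique and has full support. The right side is therefore strictly positive unless $\pi=\pi^\circ$. ∎
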